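\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rx}{\mathrm{x}}
\newcommand{\ry}{\mathrm{y}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\sgn}{sgn}

\title{Bias Exponents of Differential Equation Approximations for Analytic Population Games under the Smith and BNN Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected state of a population game with $N$ agents differs from its mean-field approximation by a bias, which Kara and Martins bound by $O(N^{-1/3})$. We determine how far this bound can be improved under the Smith and Brown--von Neumann--Nash (BNN) protocols, for analytic payoffs, a fixed interior initial state and a fixed horizon. The bias is either $O(1/N)$ or of exact order $N^{-\alpha}$ for an explicit rational $\alpha\in[1/2,1)$. Every such rational occurs in a polynomial game with three strategies. In matrix games under the Smith protocol, the exponents that occur are precisely $1/2$, $(k+1)/(2k)$ for $k\geq2$, and $(k+1)/(2k-1)$ for $k\geq3$. When the bias has order $N^{-\alpha}$, no autonomous differential equation on the simplex, even one depending on $N$, has bias $o(N^{-\alpha})$ uniformly over initial states.
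\end{abstract}

\section{Introduction}

Population games describe how a large group of interchangeable agents spreads itself over finitely many strategies. They model route choice in traffic \citep{Smith} and many other decentralized decisions \citep{Sandholm}.

With $N$ agents and $n$ strategies, the vector $X^N$ of strategy shares is a Markov jump process. Its jumps are governed by a revision protocol, which turns payoffs into switching rates. Most analyses replace $X^N$ by the solution $x$ of an ordinary differential equation (ODE), a step justified by \citet{Kurtz} and \citet{BW}.

\subsection{Mean-Field Approximation and Its Bias}

\citet{KM} give an elementary justification of this step. They introduce the expected trajectory $\bar X^N:=\E[X^N]$ and treat $X^N-\bar X^N$ and $\bar X^N-x$ separately. The first error disappears when one averages over independent runs, but the second does not. We call
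\[
B^N:=\sup_{t\in[0,T]}\|\bar X^N(t)-x(t)\|
\]
the bias, where $\|\cdot\|$ is the Euclidean norm. The proof of their Lemma~3 gives $B^N=O(N^{-1/3})$. This is why their main theorem assumes that $N$ exceeds a threshold $\mathfrak b$ of order $\epsilon^{-3}$, where $\epsilon$ is the desired accuracy.

We ask what the true exponent is. We consider the standard representatives of the two protocol classes named in that article: the Smith protocol for pairwise comparison, and the BNN protocol \citep{BvN} for excess payoff.

\subsection{Towards the Exact Rate}

Two extreme cases are understood. For Lipschitz rates, the classical martingale estimate gives $B^N=O(N^{-1/2})$. For smooth vector fields, \citet{Gast} proves $B^N=O(1/N)$ and shows by example that smoothness matters; see \citet{AG} for extensions. The Smith and BNN vector fields are not smooth, since they have kinks at payoff ties.

Kinks also arise in queueing. The diffusion limits of \citet{MMR} can have nonzero mean when the deterministic path lingers on a kink, and \citet{KG} correct for this by coupling the ODE to a covariance equation. Thus the mechanism behind our exponent $1/2$ is known. For a path that only touches a kink, the closest idea is deterministic. \citet{BBC} show that continuous piecewise-smooth flows have a singularity of power $3/2$ at a quadratic tangency. Evaluated at fluctuations of size $N^{-1/2}$, this singularity suggests the exponent $3/4$ below. Noise near tangencies has also been studied for impacting systems \citep{SHK} and for exit probabilities of density dependent chains \citep{Szczegot}.

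To our knowledge, the rates between the two extremes have not been classified. We classify them for analytic payoffs and interior initial states, allowing ties of any order and simultaneous ties. We also show that they cannot be removed, uniformly over initial states, by letting the vector field on the simplex depend on $N$, a remedy of the kind proposed by \citet{TGL}. Our results concern the bias. They do not sharpen the known tail bounds for $X^N-x$.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states and proves the results.

\section{Population Games under the Smith and BNN Protocols}
\label{sec:model}

\subsection{The Strategic Environment}

Let $\Delta\subset\mathbb R^n$ be the probability simplex, $\mathbb X^N:=\Delta\cap N^{-1}\mathbb Z^n$, and $\mathbb V:=\{z\in\mathbb R^n\mid\sum_iz_i=0\}$. All gradients and derivatives are taken within $\mathbb V$. We write $\be^i$ for the canonical basis vectors and $[a]_+:=\max\{a,0\}$.

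The payoffs are given by a function $\F$ that is \emph{real analytic} on a neighborhood of $\Delta$. In a \emph{matrix game}, $\F$ is linear, which on $\Delta$ is the same as affine. An \emph{affine parallel-link congestion game} is a matrix game in which $-\F_i$ is a strictly increasing affine function of $\rx_i$ alone.

\subsection{The Revision Paradigm}

Agents receive revision opportunities from independent Poisson clocks of rate $\lambda$. At state $\rx$, a revising agent moves from $i$ to $j\neq i$ with probability $\mathcal T_{i,j}/\lambda$, where
\[
\mathcal T_{i,j}=[\F_j(\rx)-\F_i(\rx)]_+\ \ \text{(Smith)},\qquad
\mathcal T_{i,j}=[\F_j(\rx)-\rx\cdot\F(\rx)]_+\ \ \text{(BNN)}.
\]
We take $\lambda$ large enough that these probabilities sum to at most one.

\subsection{The Population State and Its Vector Field}

Put $r_{ij}(\rx):=\rx_i\mathcal T_{i,j}$. The process $X^N$ jumps by $(\be^j-\be^i)/N$ at rate $Nr_{ij}(X^N)$. Its drift and its noise matrix are the Lipschitz functions
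\[
\Phi:=\sum_{i\neq j}r_{ij}(\be^j-\be^i),\qquad
Q:=\sum_{i\neq j}r_{ij}(\be^j-\be^i)(\be^j-\be^i)^\top.
\]
We denote the Lipschitz constant of $\Phi$ by $L_\Phi$. For both protocols,
\[
\Phi=\Phi_0+\sum_\nu[g_\nu]_+V_\nu
\]
with analytic $\Phi_0$, $g_\nu$ and $V_\nu$, as follows.
\begin{itemize}
\item For Smith, $\nu=(i,j)$ with $i<j$, $g_\nu=\F_j-\F_i$, $V_\nu=(\rx_i-\rx_j)(\be^j-\be^i)$, and $\Phi_0=\sum_{i<j}\rx_jg_{ij}(\be^j-\be^i)$.
\item For BNN, $\nu=j$, $g_\nu=\F_j-\rx\cdot\F$, $V_\nu=\be^j-\rx$, and $\Phi_0=0$.
\end{itemize}
A zero of $g_\nu$ is called a \emph{tie}. For a vector of constants $\sigma=(\sigma_\nu)$, we define the analytic field $\Phi_\sigma:=\Phi_0+\sum_\nu\sigma_\nu g_\nu V_\nu$.

We fix $T>0$ and an \emph{interior} state $\rx_0$. The trajectory $x$ solves $\dot x=\Phi(x)$ with $x(0)=\rx_0$, and $X^N(0)$ is a point of $\mathbb X^N$ nearest to $\rx_0$. Starting the ODE at $X^N(0)$ instead would change $B^N$ by only $O(1/N)$.

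If $\rx_0$ is a Nash equilibrium, then all $r_{ij}$ vanish there. The total jump rate is then $O(N\|X^N-\rx_0\|)$, and Gr\"onwall's inequality for $\E\|X^N-\rx_0\|$ gives $B^N=O(1/N)$. Hence we assume from now on that $\rx_0$ is \emph{not} a Nash equilibrium.

\section{Main Results}
\label{sec:main}

The following result is our point of departure.

\begin{mdframed}
\noindent\textbf{\textit{The Bias Bound of Kara \& Martins:}}
\textit{For Lipschitz payoffs and protocols, $B^N=O(N^{-1/3})$. Consequently, $B^N<\epsilon/2$ for all $N>\mathfrak b$, where $\mathfrak b$ is proportional to $\epsilon^{-3}$.}
\end{mdframed}

The exact exponent depends on how $x$ meets the ties. We abbreviate
\[
g_\nu(t):=g_\nu(x(t)),\qquad \ell_\nu(t):=\nabla g_\nu(x(t)),\qquad V_\nu(t):=V_\nu(x(t)).
\]
A \emph{side} of $\tau\in[0,T]$ is a sign $\omega\in\{-1,1\}$ such that $\tau+\omega s\in[0,T]$ for small $s>0$. Lemma~\ref{lem:analytic} will show that $x(\tau+\omega s)$ is analytic in $s$, up to and including $s=0$.

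We call $\gamma=(\nu,\tau,\omega)$ a \emph{contact} if $g_\nu(\tau)=0$, $V_\nu(\tau)\neq0$, and $\ell_\nu(\tau+\omega s)$ does not vanish identically for small $s>0$. At a contact, we write
\[
g_\nu(\tau+\omega s)=as^k+O(s^{k+1}),\qquad
\ell_\nu(\tau+\omega s)=hs^m+O(s^{m+1}),
\]
with $a\neq0$ and $h\neq0$. If $g_\nu(\tau+\omega s)$ vanishes for all small $s$, we set $k=\infty$. The chain rule gives $k\geq m+1$. Define
\begin{equation}
\label{eq:alpha}
\mu:=\begin{cases}m&\text{if }\tau>0,\\ m+\frac12&\text{if }\tau=0,\end{cases}
\qquad
\alpha_\gamma:=\begin{cases}\dfrac{k+1}{2(k-\mu)}&\text{if }k<\infty,\\[2mm] 1/2&\text{if }k=\infty.\end{cases}
\end{equation}
By one-sided analyticity and compactness, only finitely many contacts have $k<\infty$. Each of these has $\alpha_\gamma>1/2$. The \emph{bias exponent} is the rational number
\[
\alpha:=\min\big(\{1\}\cup\{\alpha_\gamma\mid\gamma\text{ is a contact}\}\big)\in[1/2,1].
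\]

We also identify the leading constant. Set $\sigma_\nu(t):=(1+\sgn g_\nu(t))/2$ and $A(t):=D\Phi_{\sigma(t)}(x(t))$. Let $U(t,s)$ be the transition matrix of $\dot z=A(t)z$ on $\mathbb V$, and put
\[
\Sigma_\tau:=\int_0^\tau U(\tau,s)Q(x(s))U(\tau,s)^\top ds\quad(\tau>0),\qquad \Sigma_0:=Q(\rx_0).
\]
For a contact with $k<\infty$, let $\varsigma:=(h\cdot\Sigma_\tau h)^{1/2}$ and
\[
\kappa_\gamma:=\Big(\frac1{\mu+1}-\frac1{k+1}\Big)|a|^{1-2\alpha_\gamma}\,\varsigma^{2\alpha_\gamma}\,\E\big([\xi]_+^{2\alpha_\gamma}\big),
\]
where $\xi$ is standard normal. Finally, $\gamma\prec t$ means that $\tau<t$, or that $\tau=t$ and $\omega=-1$.

\begin{mdframed}
\begin{theorem}
\label{thm:rate}
Consider the Smith or BNN protocol with analytic payoffs, an interior non-equilibrium initial state $\rx_0$, and a horizon $T$. There are $c,C>0$, independent of $N$, for which the following hold.
\begin{itemize}
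\item[(a)] $B^N\leq CN^{-\alpha}$ for all $N$.
\item[(b)] If $\alpha<1$, then $B^N\geq cN^{-\alpha}$ for all large $N$.
\item[(c)] If $1/2<\alpha<1$, then for every $t\in[0,T]$,
\begin{equation}
\label{eq:limit}
\lim_{N\to\infty}N^\alpha\big(\bar X^N(t)-x(t)\big)=\sum_{\gamma\prec t,\ \alpha_\gamma=\alpha}\kappa_\gamma\,U(t,\tau)V_\nu(\tau).
\end{equation}
\end{itemize}
\end{theorem}
\end{mdframed}

Thus, when $\alpha<1$, the smallest valid threshold $\mathfrak b$ for the given game, initial state and horizon has exact order $\epsilon^{-1/\alpha}$. Under the Smith protocol, each term of \eqref{eq:limit} is an extra transfer of agents from the more popular to the less popular of two tied strategies.

The next theorem lists the exponents that occur.

\begin{mdframed}
\begin{theorem}
\label{thm:spectrum}
Let the initial state range over interior non-equilibrium states, and the horizon over $(0,\infty)$.
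\begin{itemize}
\item[(a)] Under either protocol, every rational in $[1/2,1)$ is a bias exponent of some game with three strategies and polynomial payoffs.
\item[(b)] Under the Smith protocol, the bias exponents below $1$ of matrix games, over all $n$, form exactly the set
\[
\mathbb S:=\Big\{\frac12\Big\}\cup\Big\{\frac{k+1}{2k}\ \Big|\ k=2,3,\dots\Big\}\cup\Big\{\frac{k+1}{2k-1}\ \Big|\ k=3,4,\dots\Big\}.
\]
Each of them occurs in an affine parallel-link congestion game.
\item[(c)] Under the Smith protocol, for each $n\geq5$ there is a nonempty open set of $n\times n$ matrix games in which, for every $T>0$, some initial state has $\alpha\leq\frac12+\frac1{2(n-3)}$.
\end{itemize}
\end{theorem}
\end{mdframed}

Two consequences for the Smith protocol deserve mention.
\begin{itemize}
\item The largest element of $\mathbb S$ is $4/5$. So, in a matrix game with an interior initial state, a bias that is $o(N^{-4/5})$ is automatically $O(1/N)$.
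\item The bound of Kara and Martins holds for all $n$ and all initial states. By part (c), no bound of this scope can have an exponent above $1/2$, even if one keeps only generic matrix games.
\end{itemize}

Lastly, we ask whether a different ODE could do better. For $\ry\in\Delta$, let $\bar X^N(t;\ry)$ be the expected state when $X^N(0)$ is a point of $\mathbb X^N$ nearest to $\ry$. A \emph{semiflow} is a family of maps $\psi_t:\Delta\to\Delta$ with $\psi_0=\mathrm{id}$ and $\psi_{t+s}=\psi_t\circ\psi_s$ for $s,t\geq0$. Every autonomous ODE on $\Delta$ with unique forward solutions defines one.

\begin{mdframed}
\begin{theorem}
\label{thm:noODE}
In the setting of Theorem~\ref{thm:rate}, suppose that $\alpha<1$. There is $c>0$ such that, for all large $N$, every semiflow $\psi$ (which may depend on $N$) satisfies
\[
\mathcal E:=\sup_{\ry\in\Delta,\ t\in[0,T]}\|\bar X^N(t;\ry)-\psi_t(\ry)\|\geq cN^{-\alpha}.
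\]
\end{theorem}
\end{mdframed}

Approximations with additional state variables, such as that of \citet{KG}, are outside the scope of this theorem.

\subsection{Proof of Theorem~\ref{thm:rate}}

We write $Z:=X^N-x$ and $b:=\E[Z]$. The constants $c,C>0$ may change from line to line and never depend on $N$. The proof has three steps.
\begin{itemize}
\item We show that $b$ solves a linear equation, forced by a nonnegative multiple of each $V_\nu$, up to an error $O(1/N)$.
\item We compute the size of this forcing near each tie.
\item We show that the contributions of simultaneous ties cannot cancel.
\end{itemize}
Besides Gr\"onwall's inequality, we use two standard facts about martingales that start at zero.
\begin{itemize}
\item The Burkholder--Davis--Gundy inequality: $\E\sup_{s\leq t}\|M(s)\|^4\leq C\,\E([M]_t^2)$, where $[M]$ is the quadratic variation.
\item The martingale central limit theorem \citep[Theorem~7.1.4]{EK}. Suppose that a sequence of square-integrable vector martingales has jumps bounded by constants tending to zero. Suppose also that their predictable covariations are continuous and converge in probability, at each time, to a continuous deterministic matrix function. Then the martingales converge in law to the centered Gaussian process with independent increments and that covariance.
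\end{itemize}

\subsubsection{Properties of $x$}

Our first lemma rules out an accumulation of isolated ties. Results of this type go back to \citet{Sussmann}, and our case has a short proof.

\begin{lemma}
\label{lem:analytic}
Let a solution $x$ be interior at time $\tau$, and let $\omega\in\{-1,1\}$. For small $s\geq0$, $x(\tau+\omega s)$ coincides with a function analytic near $s=0$.
\end{lemma}

\begin{proof}
We claim that, for every $q\geq0$, $x(\tau+\omega s)$ is a polynomial of degree at most $q$ plus $O(s^{q+1})$ as $s\downarrow0$. This is clear for $q=0$. If it holds for $q$, then each $g_\nu(\tau+\omega s)$ has such an expansion. So does its positive part, because $g_\nu(\tau+\omega s)$ either is $O(s^{q+1})$ or has constant sign for small $s>0$. Hence $\Phi(x)$ has such an expansion, and integration proves the claim for $q+1$.

Set $\sigma_\nu=1$ if the resulting series of $g_\nu$ has a positive first nonzero coefficient, and $\sigma_\nu=0$ otherwise. Then $\Phi(x)-\Phi_\sigma(x)=O(s^q)$ for every $q$. Let $x_\sigma$ be the analytic trajectory of $\Phi_\sigma$ with $x_\sigma(\tau)=x(\tau)$. Gr\"onwall's inequality gives $x-x_\sigma=O(s^q)$ for every $q$, so $g_\nu(x_\sigma)$ has the same series as $g_\nu(x)$. Since $g_\nu(x_\sigma)$ is analytic, it follows that $[g_\nu(x_\sigma)]_+=\sigma_\nu g_\nu(x_\sigma)$ for small $s\geq0$. Thus $x_\sigma$ solves the original ODE on this side, and it equals $x$ by uniqueness.
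\end{proof}

The next lemma collects the properties of the two protocols that the rest of the proof needs.

\begin{lemma}
\label{lem:structure}
For every $\tau\in[0,T]$, the following hold.
\begin{itemize}
\item[(i)] The state $x(\tau)$ is interior and is not a Nash equilibrium, and $Q(x(\tau))$ is positive definite on $\mathbb V$.
\item[(ii)] If $g_\nu(\tau)=0$ and $V_\nu(\tau)=0$, then $\|V_\nu(t)\|\leq C|g_\nu(t)|$ for $t$ near $\tau$.
\item[(iii)] There is a continuously differentiable vector function $\chi$ such that $\chi(t)\cdot V_\nu(t)\leq-c\|V_\nu(t)\|^2$ for $t$ near $\tau$ and all $\nu$ with $g_\nu(\tau)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The trajectory stays interior because $\dot x_i\geq-\lambda x_i$. Interior Nash equilibria are the interior states at which all payoffs are equal. They are rest points, so $x$ never reaches one.

Join $i$ and $j$ when $r_{ij}+r_{ji}>0$ at $x(\tau)$. Under Smith, fix a best and a worst strategy. They are joined, and every other strategy is joined to at least one of them. Under BNN, a best strategy is joined to all others. The graph is therefore connected, so $z\cdot Qz=\sum r_{ij}(z_j-z_i)^2>0$ for $z\in\mathbb V\setminus\{0\}$.

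(ii) Under BNN, $V_\nu$ never vanishes in the interior. Under Smith,
\[
\Phi_i=\sum_l\rx_l[\F_i-\F_l]_+-\rx_i\sum_l[\F_l-\F_i]_+,
\]
which gives $|\Phi_i-\Phi_j|\leq C(|\rx_i-\rx_j|+|\F_i-\F_j|)$. For $\nu=(i,j)$ with $x_i(\tau)=x_j(\tau)$, Gr\"onwall's inequality yields
\[
\|V_\nu(\tau+\omega s)\|\leq C\int_0^s|g_\nu(\tau+\omega u)|\,du.
\]
By Lemma~\ref{lem:analytic}, the integrand is nondecreasing for small $u$. This proves (ii).

(iii) Under Smith, take $\chi=x$, for which $\chi\cdot V_\nu=-\|V_\nu\|^2/2$. Under BNN, choose $l$ with $g_l(\tau)\neq0$ and take $\chi=\be^l$. For $j\neq l$, we have $\chi\cdot V_j=-x_l<0$ and $\|V_j\|^2\leq2$.
\end{proof}

Part (i) also shows that $\Sigma_\tau$ is positive definite on $\mathbb V$, so every $\kappa_\gamma$ is positive.

\subsubsection{Deviation of $X^N$ from $x$}

Compensating the jumps of $X^N$ gives
\begin{equation}
\label{eq:Z}
Z(t)=Z(0)+\int_0^t\big(\Phi(X^N(s))-\Phi(x(s))\big)ds+M(t).
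\end{equation}
Here $\|Z(0)\|\leq C/N$, and $M$ is a martingale with predictable covariation $N^{-1}\int_0^tQ(X^N(s))\,ds$. Its quadratic variation is at most $2/N^2$ times the number of revision opportunities, which is Poisson with mean $\lambda Nt$. The Burkholder--Davis--Gundy and Gr\"onwall inequalities give the classical estimate
\begin{equation}
\label{eq:moment}
\big(\E\|Z(t)\|^4\big)^{1/4}\leq C\big(\sqrt{t/N}+1/N\big),\qquad t\in[0,T].
\end{equation}
Substituting it into \eqref{eq:Z}, we obtain
\begin{equation}
\label{eq:short}
\|b(t)\|\leq\E\|Z(t)-M(t)\|\leq C\big(t^{3/2}N^{-1/2}+1/N\big).
\end{equation}
Both estimates hold uniformly over all initial states in $\Delta$.

To measure the effect of a kink, define
\[
H(p,z):=[p+z]_+-\tfrac12(1+\sgn p)(p+z).
\]
Thus $H(0,z)=|z|/2$, and $H(p,z)=[-z\sgn p-|p|]_+$ for $p\neq0$. The function $H$ is positively homogeneous, is $1$-Lipschitz in $z$, and vanishes when $|z|\leq|p|$. In particular,
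\begin{equation}
\label{eq:H}
0\leq H(p,z)\leq|z|,\qquad |p|H(p,z)\leq z^2,\qquad |p|^3H(p,z)\leq z^4.
\end{equation}
We put
\[
H_\nu(t):=H\big(g_\nu(t),\ell_\nu(t)\cdot Z(t)\big),\quad w_\nu(t):=\E[H_\nu(t)],\quad Y(t):=\int_0^tU(t,s)\,dM(s).
\]

\begin{lemma}
\label{lem:linear}
Uniformly on $[0,T]$,
\begin{align}
\dot b(t)&=A(t)b(t)+\sum_\nu w_\nu(t)V_\nu(t)+O(1/N),\label{eq:bdot}\\
b(t)&=\sum_\nu\int_0^tw_\nu(s)U(t,s)V_\nu(s)\,ds+O(1/N),\label{eq:b}\\
\E\|Z(t)-Y(t)\|&\leq C\sum_\nu\int_0^Tw_\nu(s)\|V_\nu(s)\|\,ds+C/N.\label{eq:ZY}
\end{align}
\end{lemma}

\begin{proof}
Fix $t$ and let $\sigma=\sigma(t)$. We have $\Phi(x)=\Phi_\sigma(x)$ and
\[
\Phi(X^N)=\Phi_\sigma(X^N)+\sum_\nu H\big(g_\nu(x),\,g_\nu(X^N)-g_\nu(x)\big)V_\nu(X^N).
\]
Expanding the smooth functions $\Phi_\sigma$, $g_\nu$ and $V_\nu$ around $x(t)$ gives
\[
\Phi(X^N)-\Phi(x)=A(t)Z+\sum_\nu H_\nu(t)V_\nu(t)+O(\|Z\|^2).
\]
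The constant is uniform because $\sigma$ takes finitely many values. By \eqref{eq:moment}, the expected norm of the remainder is $O(1/N)$. We substitute this expansion into \eqref{eq:Z}. Taking expectations gives \eqref{eq:bdot}, and variation of constants gives \eqref{eq:b} and \eqref{eq:ZY}.
\end{proof}

\subsubsection{Contribution of a Single Tie}

We now estimate the forcing over a short window on one side of a given time.

\begin{lemma}
\label{lem:window}
Fix an index $\nu$, a time $\tau$ and a side $\omega$. For all sufficiently small fixed $\eta>0$, the integral
\[
\int_0^\eta w_\nu(\tau+\omega s)\|V_\nu(\tau+\omega s)\|\,ds
\]
is $O(N^{-\min\{1,\alpha_\gamma\}})$ if $\gamma=(\nu,\tau,\omega)$ is a contact, and is $O(1/N)$ otherwise.
\end{lemma}

\begin{proof}
Suppose that $\gamma$ is not a contact. If $\ell_\nu$ vanishes on the window, then so does $w_\nu$. Otherwise $g_\nu(\tau)\neq0$ or Lemma~\ref{lem:structure}(ii) applies. In both cases $\|V_\nu\|\leq C|g_\nu|$ on the window, so \eqref{eq:H} bounds the integrand by $C\,\E\|Z\|^2=O(1/N)$.

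For a contact with $k=\infty$, we use $w_\nu\leq C\,\E\|Z\|=O(N^{-1/2})$.

Now let $k<\infty$. The range $s<1/N$ contributes $O(1/N)$. For $1/N\leq s\leq\eta$, the definition of $\mu$ and \eqref{eq:moment} give, at time $\tau+\omega s$,
\begin{equation}
\label{eq:scales}
|g_\nu|\geq cs^k,\qquad \big(\E|\ell_\nu\cdot Z|^4\big)^{1/4}\leq Cs^\mu N^{-1/2}.
\end{equation}
If $\alpha_\gamma>1$, then $k\leq2\mu$, because $2\mu$ is an integer. In this case \eqref{eq:H} gives $w_\nu\leq Cs^{2\mu-k}/N\leq C/N$.

If $\alpha_\gamma\leq1$, then $k\geq2\mu+1$. The two scales in \eqref{eq:scales} agree at
\[
\delta:=N^{-1/(2(k-\mu))}.
\]
For $s=\delta u\in[1/N,\eta]$, the first and third bounds in \eqref{eq:H} give
\begin{equation}
\label{eq:dominate}
\delta^{-k}w_\nu(\tau+\omega\delta u)\leq C\min\{u^\mu,u^{4\mu-3k}\}.
\end{equation}
The right side is integrable on $(0,\infty)$, since $4\mu-3k\leq-3$. Hence this range contributes $O(\delta^{k+1})=O(N^{-\alpha_\gamma})$.
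\end{proof}

By compactness, finitely many windows cover $[0,T]$. Lemmas~\ref{lem:linear} and~\ref{lem:window} therefore prove part (a), together with
\begin{equation}
\label{eq:close}
\sup_{t\in[0,T]}\E\|Z(t)-Y(t)\|=O(N^{-\alpha}).
\end{equation}
When $\alpha>1/2$, this says that the kinks do not affect the fluctuations to leading order. We can then evaluate the dominant windows exactly.

\begin{lemma}
\label{lem:constant}
Suppose that $1/2<\alpha<1$ and $\alpha_\gamma=\alpha$. For all sufficiently small fixed $\eta>0$,
\[
\lim_{N\to\infty}N^\alpha\int_0^\eta w_\nu(\tau+\omega s)\,ds=\kappa_\gamma.
\]
\end{lemma}

\begin{proof}
Keep $\delta$ as above, fix $u>0$, and put $t_N:=\tau+\omega\delta u$. Since $\delta^{k+1}=N^{-\alpha}$, we have $\delta\to0$ and $N\delta\to\infty$.

If $\tau>0$, we apply the central limit theorem to $\sqrt N\int_0^\cdot U(0,s)\,dM(s)$. Its jumps are $O(N^{-1/2})$, and its covariation converges by \eqref{eq:moment}. Thus $\sqrt N\,Y(\tau)$ converges in law to $\mathcal N(0,\Sigma_\tau)$. Moreover, $N\,\E\|Y(t_N)-Y(\tau)\|^2=O(|t_N-\tau|)$. By \eqref{eq:close}, $\sqrt N Z(t_N)$ has the same limit.

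If $\tau=0$, we apply the theorem to $v\mapsto\sqrt{N/t_N}\,M(t_Nv)$. Its jumps are $O((Nt_N)^{-1/2})$, and its covariation converges to $vQ(\rx_0)$. By \eqref{eq:short}, $\sqrt{N/t_N}\,Z(t_N)$ converges in law to $\mathcal N(0,\Sigma_0)$.

Note that $\delta^{-k}=\delta^{-\mu}\sqrt N$. So, in both cases, $\delta^{-k}\ell_\nu(t_N)\cdot Z(t_N)$ converges in law to $\varsigma u^\mu\xi$. Its fourth moments are bounded by \eqref{eq:scales}. Also $\delta^{-k}g_\nu(t_N)\to au^k\neq0$. The homogeneity of $H$ and the symmetry of $\xi$ now give
\[
\delta^{-k}w_\nu(t_N)\to\E\big[\varsigma u^\mu\xi-|a|u^k\big]_+.
\]
The range $s<1/N$ is negligible because $\alpha<1$. By \eqref{eq:dominate} and dominated convergence, the limit in the lemma equals $\E\int_0^\infty[\varsigma u^\mu\xi-|a|u^k]_+\,du$. Finally, for $y>0$,
\[
\int_0^\infty\big[yu^\mu-|a|u^k\big]_+du=\Big(\frac1{\mu+1}-\frac1{k+1}\Big)|a|\Big(\frac y{|a|}\Big)^{2\alpha},
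\]
while the integral is zero for $y\leq0$. Taking $y=\varsigma\xi$ yields $\kappa_\gamma$.
\end{proof}

\subsubsection{Deviation of $\bar X^N$ from $x$}

Suppose that $1/2<\alpha<1$. The limit in Lemma~\ref{lem:constant} does not depend on $\eta$, so the mass of $N^\alpha w_\nu$ in that window concentrates at $\tau$. By Lemma~\ref{lem:window}, all other windows contribute $o(N^{-\alpha})$ to \eqref{eq:b}. Since $U(t,s)V_\nu(s)$ is continuous in $s$, part (c) follows.

For the lower bound, let $\tau$ be the earliest time of a contact with $\alpha_\gamma=\alpha$. Take $t$ slightly larger than $\tau$, or $t=T$ if $\tau=T$. The right side of \eqref{eq:limit} is $U(t,\tau)J$, where $J:=\sum\kappa_\gamma V_\nu(\tau)$ and the sum runs over the contacts at $\tau$ with $\alpha_\gamma=\alpha$. By Lemma~\ref{lem:structure}(iii),
\begin{equation}
\label{eq:nocancel}
\chi(\tau)\cdot J\leq-c\sum\kappa_\gamma\|V_\nu(\tau)\|^2<0.
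\end{equation}
As $U(t,\tau)$ is invertible, the limit is nonzero. This proves part (b) for $\alpha>1/2$, and the next lemma treats the remaining case.

\begin{lemma}
If $\alpha=1/2$, then $B^N\geq cN^{-1/2}$ for all large $N$.
\end{lemma}

\begin{proof}
Some contact has $k=\infty$. So there are $\nu$ and $t_0\in(0,T)$ such that $g_\nu$ vanishes near $t_0$, while $\ell_\nu(t_0)\neq0$ and $V_\nu(t_0)\neq0$. Choose a closed interval $I\subset(0,T)$ around $t_0$ on which these properties persist and Lemma~\ref{lem:structure}(iii), applied at $t_0$, holds. Shrink $I$ so that every index not tied at $t_0$ has no tie in $I$. By \eqref{eq:H}, such indices contribute $O(1/N)$ to \eqref{eq:bdot}. Therefore, on $I$,
\[
\frac d{dt}(\chi\cdot b)\leq C(B^N+1/N)-c\,w_\nu.
\]
Integration gives $\int_Iw_\nu\,dt\leq C(B^N+1/N)$. It remains to show that $w_\nu\geq cN^{-1/2}$ on $I$.

For $t\in I$, let $\zeta:=\ell_\nu(t)\cdot Z(t)$, so that $w_\nu(t)=\E|\zeta|/2$. Fix $0<\theta<\min I$. By \eqref{eq:Z} and \eqref{eq:moment}, $Z(t)$ equals $Z(t-\theta)+(M(t)-M(t-\theta))$ plus a term of root mean square at most $C\theta N^{-1/2}$. The martingale increment is orthogonal to the past. By Lemma~\ref{lem:structure}(i) and \eqref{eq:moment}, its inner product with $\ell_\nu(t)$ has variance at least $c\theta/N$ for large $N$. Hence
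\[
(\E\zeta^2)^{1/2}\geq(c\sqrt\theta-C\theta)N^{-1/2},
\]
with $c$ and $C$ independent of $t$ and $\theta$. We fix $\theta$ so small that the coefficient is positive. H\"older's inequality $\E\zeta^2\leq(\E|\zeta|)^{2/3}(\E\zeta^4)^{1/3}$ and \eqref{eq:moment} then give $\E|\zeta|\geq cN^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectrum}}

We construct trajectories with a single tie of prescribed orders, and then read off the exponent from \eqref{eq:alpha}.

\subsubsection{Polynomial Games with Three Strategies}

Every rational in $(1/2,1)$ can be written as $\frac12+\frac{m+1}{2q}$ with integers $m\geq0$ and $q\geq m+2$. We use affine coordinates $(u,v)$ on $\Delta$ that vanish at an interior point $\rx^*$, and put
\[
G:=u^m(v+u^q).
\]
\begin{itemize}
\item For Smith, take $\rx^*=(\frac16,\frac13,\frac12)$, $u=\frac12-\rx_3$, $v=\rx_2-\rx_1-\frac16$, and $\F=(1,1+G,0)$. Near $\rx^*$, only $g_{12}=G$ can vanish, and $V_{12}\neq0$. Both $\dot x_1$ and $\dot x_2$ equal $x_3+O(|G|)$.
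\item For BNN, take $\rx^*=(\frac13,\frac13,\frac13)$, $u=\rx_1-\frac13$, $v=\rx_3-\rx_2$, and $\F=(\rx_2,\,-\rx_1-\rx_3G,\,\rx_2G)$. Then $\rx\cdot\F=0$. Near $\rx^*$, only $g_3=\rx_2G$ can vanish, and $\Phi=\rx_2(\be^1-\rx)+O(|G|)$.
\end{itemize}
In both cases, near $\rx^*$ we have $\dot u>0$ and
\[
|\dot v|\leq C(|v|+|G|)\leq C(|v|+|u|^{m+q}).
\]
Consider the trajectory through $\rx^*$, and let $s$ be the signed time from its passage there. Then $u$ has a simple zero at $s=0$, and Gr\"onwall's inequality gives $v=O(|s|^{m+q+1})$. Thus $G$ vanishes to order $k=m+q$ on both sides. Since $\partial_vG=u^m$ and $\partial_uG=O(|s|^{m+1})$, its gradient vanishes to order $m$. Multiplication by $\rx_2$ changes neither order.

We start the trajectory shortly before $\rx^*$ and stop it shortly afterwards. Then \eqref{eq:alpha} gives $\alpha=(m+q+1)/(2q)$, as required. For $\alpha=1/2$, we take $G=v$ instead. Then $v$ remains zero near $s=0$, so $k=\infty$. This proves part (a).

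\subsubsection{Matrix and Congestion Games}

Under the Smith protocol in a matrix game, each $\nabla g_\nu$ is constant. Every contact therefore has $m=0$, and \eqref{eq:alpha} shows that every exponent below $1$ lies in $\mathbb S$.

For the exponent $1/2$, take $\F=-(\rx_1,2\rx_2,\rx_3)$ and $\rx_0=(\frac35,\frac3{10},\frac1{10})$. Where $\rx_1=2\rx_2>\rx_3$, we have $\Phi_i=-\rx_i(\rx_1-\rx_3)$ for $i=1,2$. So the first two links remain tied while carrying unequal shares, and $k=\infty$.

The remaining exponents come from a single family of games.

\begin{lemma}
\label{lem:links}
Let $k\geq2$, $n\geq k+3$ and $\F_i(\rx)=-i(\rx_i-1/n)$. There is an interior state $\rx^*$, with $\rx^*_1\neq\rx^*_2$, at which only strategies $1$ and $2$ are tied. Along the Smith trajectory through $\rx^*$, the function $g_{12}$ vanishes to order exactly $k$ on both sides. Every matrix game sufficiently close to $\F$ also has such a state.
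\end{lemma}

\begin{proof}
Write $\rx=\mathbf 1/n+\varepsilon y$ with $y\in\mathbb V$. Then $g_{ij}=\varepsilon G_{ij}(y)$, where $G_{ij}(y):=iy_i-jy_j$. For $\sigma$ with entries in $\{0,1\}$, the field $\Phi_\sigma$ becomes
\[
\dot y=\Psi_\varepsilon(y):=\sum_{i<j}\Big(\frac1n+\varepsilon\sigma_{ij}y_i+\varepsilon(1-\sigma_{ij})y_j\Big)G_{ij}(y)(\be^j-\be^i).
\]
For every $\sigma$, the field $\Psi_0$ is the linear map $R:=-\Pi D$ on $\mathbb V$. Here $D:=\operatorname{diag}(1,\dots,n)$ and $\Pi$ is the orthogonal projection onto $\mathbb V$. We first find the required point for this linear system.

The equation $\sum_i(i-\rho)^{-1}=0$ has one root $\rho$ in each of the $n-1$ intervals $(i,i+1)$. For each root, the vector with entries $y^\rho_i:=(i-\rho)^{-1}$ lies in $\mathbb V$ and satisfies $Dy^\rho=\rho y^\rho+\mathbf 1$. Hence
\[
Ry^\rho=-\rho y^\rho,\qquad
G_{ij}(y^\rho)=\rho(y_i^\rho-y_j^\rho)=\frac{\rho(j-i)}{(i-\rho)(j-\rho)}\neq0.
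\]
The linear forms $f_q:=G_{12}\circ R^q$ satisfy $f_q(y^\rho)=(-\rho)^qG_{12}(y^\rho)$. By the Vandermonde determinant, $f_0,\dots,f_k$ are independent. In particular, $f_k$ is not identically zero on
\[
W:=\{y\in\mathbb V\mid f_0(y)=\dots=f_{k-1}(y)=0\}.
\]

A linear form that vanishes on $W$ is a combination of $f_0,\dots,f_{k-1}$. Its value at $y^\rho$ is then $P(\rho)G_{12}(y^\rho)$, for a polynomial $P$ of degree at most $k-1$. For the forms $y_1-y_2$ and $G_{ij}$ with $i<j$ and $j\geq3$, this would require, respectively,
\[
1=\rho P(\rho),\qquad (j-i)(1-\rho)(2-\rho)=P(\rho)(i-\rho)(j-\rho)
\]
at all $n-1\geq k+2$ roots. The degrees are at most $k+1$, so these would be polynomial identities. But the first fails at $\rho=0$ and the second at $\rho=j$. Since $W$ is not a finite union of proper subspaces, there is $y^\circ\in W$ with
\begin{equation}
\label{eq:open}
f_k(y^\circ)\neq0,\qquad y_1^\circ\neq y_2^\circ,\qquad G_{ij}(y^\circ)\neq0\ \text{ for }i<j,\ j\geq3.
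\end{equation}

We now return to the nonlinear system. Set $\sigma_{ij}=1$ exactly when $G_{ij}(y^\circ)>0$. Let $f_q^\varepsilon$ be the $q$-th derivative of $G_{12}$ along $\Psi_\varepsilon$. It is polynomial in $(\varepsilon,y)$ and equals $f_q$ at $\varepsilon=0$. By the implicit function theorem, for small $\varepsilon>0$ there is $y^\varepsilon$ near $y^\circ$ at which $f_0^\varepsilon,\dots,f_{k-1}^\varepsilon$ vanish and have independent differentials. The conditions \eqref{eq:open} persist at $y^\varepsilon$, with $f_k^\varepsilon$ in place of $f_k$ and with unchanged signs.

Fix such an $\varepsilon$, small enough that $\rx^*:=\mathbf 1/n+\varepsilon y^\varepsilon$ is interior. Along the trajectory $x_\sigma$ of $\Phi_\sigma$ through $\rx^*$, the function $g_{12}$ vanishes to order exactly $k$. Near $\rx^*$ we have $\Phi-\Phi_\sigma=[g_{12}]_+V_{12}$, so $\dot x_\sigma-\Phi(x_\sigma)=O(|s|^k)$, where $s$ is the signed time from $\rx^*$. By Gr\"onwall's inequality, the Smith trajectory differs from $x_\sigma$ by $O(|s|^{k+1})$. Hence $g_{12}$ has order $k$ along it too.

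Finally, $\Phi_\sigma$ and $g_{12}$ depend polynomially on the payoff matrix. The $k$ equations at $\rx^*$ have independent differentials, and all other conditions are strict inequalities. A second application of the implicit function theorem, with the matrix as parameter, and the same comparison with $x_\sigma$ prove the last assertion.
\end{proof}

Starting shortly before $\rx^*$ and stopping shortly afterwards gives $\alpha=(k+1)/(2k)$. Starting at $\rx^*$, with a short horizon, gives $\alpha=(k+1)/(2k-1)$ when $k\geq3$. This completes part (b).

For part (c), take $k=n-3$ and any matrix game close to that of Lemma~\ref{lem:links}. Given $T$, we start so that $\rx^*$ is reached at a time in $(0,T)$. Then $\alpha\leq(k+1)/(2k)$, as claimed.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:noODE}}

The bias created at a tie depends on the variance accumulated before it. A semiflow sees only the current state, so it cannot know this variance. We exploit this by restarting the process along the trajectory.

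\subsubsection{The Case $\alpha=1/2$}

Let $\phi$ be the semiflow of $\Phi$, and fix an integer $K\geq1$. By \eqref{eq:short}, for all $\ry\in\Delta$ and $s\leq T/K$,
\[
\|\psi_s(\ry)-\phi_s(\ry)\|\leq\mathcal E+CK^{-3/2}N^{-1/2}+C/N.
\]
For $t\leq T$, we divide $[0,t]$ into $K$ equal steps. Since $\phi_s$ is $e^{L_\Phi s}$-Lipschitz, $\|\psi_t(\rx_0)-\phi_t(\rx_0)\|$ is at most $Ke^{L_\Phi T}$ times the bound above. Therefore
\[
B^N\leq\big(1+Ke^{L_\Phi T}\big)\mathcal E+CK^{-1/2}N^{-1/2}+CK/N,
\]
where $C$ does not depend on $K$ or $\psi$. Theorem~\ref{thm:rate}(b) gives $B^N\geq cN^{-1/2}$. We fix $K$ with $CK^{-1/2}\leq c/2$, and the claim follows for large $N$.

\subsubsection{The Case $\alpha>1/2$}

We first show that a small $\mathcal E$ forces the expected state to be nearly a semiflow. Couple two copies $X$ and $X'$ of the process so that they make the jump from $i$ to $j$ together at rate $N\min\{r_{ij}(X),r_{ij}(X')\}$. Unmatched jumps have size $\sqrt2/N$ and total rate at most $CN\|X-X'\|$. Gr\"onwall's inequality gives
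\begin{equation}
\label{eq:lip}
\|\bar X^N(t;\ry)-\bar X^N(t;\ry')\|\leq C(\|\ry-\ry'\|+1/N),\qquad t\leq T.
\end{equation}
Inserting $\psi_{t+s}(\ry)=\psi_t(\psi_s(\ry))$ and $\bar X^N(t;\psi_s(\ry))$, we obtain, for $s+t\leq T$,
\begin{equation}
\label{eq:defect}
\big\|\bar X^N(t+s;\ry)-\bar X^N\big(t;\bar X^N(s;\ry)\big)\big\|\leq C(\mathcal E+1/N).
\end{equation}

Now choose a contact with $\alpha_\gamma=\alpha$, at time $\tau$. Consider $x$ on $[\tau-\eta,\tau+\eta]$, extending it slightly beyond $[0,T]$ if necessary. We take $\eta\leq T/2$ so small that this piece is interior and that, on each of $[\tau-\eta,\tau)$ and $(\tau,\tau+\eta]$, every $g_\nu$ is either identically zero or nowhere zero. Lemma~\ref{lem:analytic} makes this possible.

Let $\alpha'$ be the bias exponent of this piece. The chosen contact now occurs strictly after the start, so $\alpha'\leq\alpha$ by \eqref{eq:alpha}. If $\alpha'=1/2$, the previous case gives a bound stronger than required. Otherwise all contacts of the piece are at $\tau$. For each fixed $\theta\in(0,\eta]$, Theorem~\ref{thm:rate}(c) then gives a vector $\beta_\theta$ with
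\[
\bar X^N\big(\theta+\eta;x(\tau-\theta)\big)=x(\tau+\eta)+N^{-\alpha'}(\beta_\theta+o(1)).
\]
We have $\beta_\eta\neq0$ by \eqref{eq:nocancel}. In \eqref{eq:limit}, only the accumulated covariance depends on $\theta$, and it is $O(\theta)$. Hence $\beta_\theta\to0$ as $\theta\to0$, and we can fix $\theta<\eta$ with $\beta_\theta\neq\beta_\eta$.

Put $\ry:=x(\tau-\eta)$. There is no contact in $[\tau-\eta,\tau-\theta]$, so Theorem~\ref{thm:rate}(a) gives $\bar X^N(\eta-\theta;\ry)=x(\tau-\theta)+O(1/N)$. We apply \eqref{eq:defect} with $s=\eta-\theta$ and $t=\eta+\theta$, and use \eqref{eq:lip}. This yields
\[
N^{-\alpha'}\big(\|\beta_\eta-\beta_\theta\|+o(1)\big)\leq C(\mathcal E+1/N).
\]
Neither $C$ nor the $o(1)$ term depends on $\psi$. Since $\alpha'\leq\alpha<1$, the theorem follows.\hfill$\blacksquare$

\end{document}
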